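# Adaptive versus Non-Adaptive Sampling: Oracle Complexity for Linear Predictors with Three or More Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strongly convex regularized empirical risk minimization with $n$ smooth convex losses, each applied to a linear predictor with a fixed number $k$ of outputs. Uniform sampling solves this problem in $\tilde O(n+\sqrt{n\kappa})$ iterations, where $\kappa$ is the condition number. We ask how much adaptive sampling can gain when the data are known and only gradient and proximal calls to the losses are counted. Let $k\ge3$ and $n\log^7n\le\kappa\le n^\alpha$, where $\alpha<2k/(k+2)$ is fixed. We prove that every method whose index sequence does not depend on the oracle answers needs $\tilde\Omega(\sqrt{n\kappa})$ calls in the worst case to reach relative accuracy $1/n$. This is tight up to logarithms, and it holds even if the indices depend on the data and the query points are fully adaptive. For $\kappa\ge n^2$ we obtain the lower bound $n^{3/2-1/k-o(1)}$. In contrast, an adaptive rule reaches relative accuracy $\varepsilon$ with only $O(\log(\kappa/\varepsilon))$ calls to each loss. The regularizer in these lower bounds is a ridge term with a polytope constraint. A smaller polynomial gap holds for the ridge term alone.

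*Keywords:* primal-dual methods; adaptive sampling; oracle complexity; lower bounds; linear predictors

## 1. Introduction

Many supervised learning tasks take the form

$$\min_{x\in\mathbb R^d}\Big\{P(x)=\frac1n\sum_{i=1}^n\phi_i(A_ix)+g(x)\Big\},\tag{1}$$

where $A_i\in\mathbb R^{k\times d}$ describes the $i$-th example, $\phi_i:\mathbb R^k\to\mathbb R$ is a convex loss, and $g$ is a convex regularizer. The number $k$ of outputs is usually small. It equals

- one in binary classification and scalar regression,
- the number of classes in multinomial logistic regression,
- the number of responses in multi-response regression.

Conjugating the losses gives the saddle-point problem

$$\min_x\max_{y_1,\dots,y_n}\ \frac1n\sum_{i=1}^n\big(\langle y_i,A_ix\rangle-\phi_i^*(y_i)\big)+g(x).$$

SPDC (Zhang and Xiao, 2017) and its block version (Chambolle et al., 2018) update one randomly chosen $y_i$ at a time. With uniform sampling they take $\tilde O(n+\sqrt{n\kappa})$ iterations, where $\kappa$ is the condition number and $\tilde O$ hides logarithms.

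Several authors let the sampling distribution react to the iterates (Csiba et al., 2015; Perekrestenko et al., 2017; Shibagaki and Takeuchi, 2017). Liu et al. (2021) do this for SPDC. Under an assumption on the spread of the gradient maps, they show that an idealized rule has a better contraction factor than the one known for SPDC. Such results compare upper bounds for particular algorithms. They do not tell us whether a better update with fixed sampling could achieve the same gain.

The known lower bounds do not decide this question. Those of Woodworth and Srebro (2016) hide many directions in each component and apply to adaptive sampling as well. Those of Arjevani and Shamir (2016) and Lan and Zhou (2018) restrict the form of the updates. The closest work is that of Dong et al. (2022), who minimize sums of low-dimensional convex functions with $\tilde O(n)$ adaptively chosen subgradient calls. They improve on the $\tilde O(n^{3/2})$ calls of an interior-point method that visits every component in every step, but do not show that adaptivity is needed.

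In this paper, we prove that it is needed. Table 1 summarizes the results. In its first row, no method with non-adaptive sampling improves on the SPDC rate by more than logarithmic factors, whereas adaptive sampling removes the polynomial dependence on $\kappa$. In the second row, the gap approaches $\sqrt n$ as $k$ grows. To our knowledge, no polynomial separation between the two kinds of sampling was previously known for (1) with unrestricted updates.

**Table 1: Worst-Case Number of Oracle Calls for Fixed $k\ge3$**

| Condition number | Regularizer in the lower bound | Relative accuracy | Non-adaptive | Adaptive |
|---|---|---|---|---|
| $n\log^7n\le\kappa\le n^\alpha$, $\alpha<\frac{2k}{k+2}$ | ridge and polytope | $1/n$ | $\tilde\Theta(\sqrt{n\kappa})$ | $O(n\log n)$ |
| $\kappa=n^2$ | ridge and polytope | $1/n$ | $\ge n^{3/2-1/k-o(1)}$ | $O(n\log n)$ |
| $\kappa=3n^{11}$ | ridge | $n^{-8}$ | $\ge n^{1+1/61}$ | $O(n\log n)$ |

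The lower bounds (Theorems 2 and 3) are our main contribution. The adaptive bound (Theorem 1) is a variant of the result of Dong et al. (2022). Its short proof covers a general regularizer and bounds the calls to each individual loss. All results concern oracle calls rather than running time. Some restriction on $k$ is necessary, since scalar predictors admit no polynomial gap in this model (Remark 2).

## 2. ADAPTIVE SAMPLING

In this section, we fix the oracle model and give the adaptive upper bound.

### 2.1. The Oracle Model

**Assumption 1.** *Each $\phi_i$ is convex and $(1/\gamma)$-smooth, and $\|A_i\|_2\le R$. The function $g$ is proper, closed and $\lambda$-strongly convex. The condition number is $\kappa=R^2/(\lambda\gamma)\ge1$.*

A method is given the *data*: all $A_i$, the function $g$, the constants above, a point $x^0$, and a bound $\Delta\ge P(x^0)-P^*$, where $P^*=\min P$. It reaches *relative accuracy* $\varepsilon$ if its output satisfies $P(x)-P^*\le\varepsilon\Delta$.

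In one *call*, the method chooses an index $i$ and a point of $\mathbb R^k$. It receives either the value and gradient of $\phi_i$ there, or the proximal map of $\phi_i$ or $\phi_i^*$ with any chosen step size. All other computation is free.

The sampling is *non-adaptive* if the sequence of indices depends only on the data and the method's own randomness. The query points may still depend on all previous answers. This covers uniform sampling, importance sampling based on the data, cyclic orders, reshuffling, and periodic full passes.

### 2.2. CP-AS

Our method uses cutting planes (Kelley, 1960) with adaptive sampling. As in Dong et al. (2022), it keeps inner and outer approximations of each epigraph.

After a translation and rescaling, we may assume $x^0=0$, $R=\gamma=1$ and $\Delta=1/(2\kappa)$. Then the minimizer satisfies $\|x^*\|\le1$. One call to each loss lets us move its tangent plane at $0$ into $g$, so that $0\le\phi_i(u)\le\|u\|^2/2$. Define the convex cone

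$$\mathcal K_i=\{(t,tu,v):\ t\ge0,\ \|u\|\le1,\ v\ge t\phi_i(u)\}\subset\mathbb R^{k+2}.$$

Let $\psi_i$ be the maximum of the tangent planes of $\phi_i$ found so far. Replacing $\phi_i$ by $\psi_i$ gives a cone $\hat{\mathcal K}_i\supseteq\mathcal K_i$.

We also keep an invertible matrix $B_i$ with columns in $\mathcal K_i$. Its initial columns are $(1,0,1)$, $(0,0,1)$ and $(1,e_j,1)$ for $j=1,\dots,k$, so $|\det B_i|=1$.

Put $H=2^{k+2}$. To *visit* $i$, run through all $p\in\frac12\mathbb Z^{k+2}$ with $\|p\|_\infty\le H$. Whenever $B_ip=(t,tu,v)$ with $t>0$ and $\|u\|\le1$, call $\phi_i$ at $u$ and update $\psi_i$. A visit costs $2^{O(k^2)}$ calls. Afterwards, all these grid points satisfy

$$B_ip\in\hat{\mathcal K}_i\ \Longrightarrow\ B_ip\in\mathcal K_i.\tag{2}$$

**Algorithm 1** CP-AS

1. Set $W=6(k+1)\kappa/\varepsilon$. For every $i$, set $Y_i=0$ and visit $i$.
2. For $s=1,2,\dots$, until the weights $\mu_s$ sum to $W$:
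   - Let $x^s$ minimize $\frac1n\sum_i\psi_i(A_ix)+g(x)$ over $\|x\|\le1$. Put $w_i^s=(1,A_ix^s,\psi_i(A_ix^s))$.
   - Let $\mu_s$ be the largest $\mu\le W-\sum_{s'<s}\mu_{s'}$ with $\|B_i^{-1}(Y_i+\mu w_i^s)\|_\infty\le H$ for all $i$. Add $\mu_sw_i^s$ to each $Y_i$.
   - For each $i$ with $\|B_i^{-1}Y_i\|_\infty=H$, round $B_i^{-1}Y_i$ up coordinatewise to $p\in\frac12\mathbb Z^{k+2}$ and choose $j$ with $|p_j|=H$. Replace column $j$ of $B_i$ by $B_ip$ and halve the other columns. Set $Y_i=0$ and visit $i$.
3. Output $\bar x=\sum_s\mu_sx^s/(W+2k+1)$.

### 2.3. Convergence Analysis

**Theorem 1.** *Suppose that Assumption 1 holds, $k\ge1$ and $0<\varepsilon<1$. Algorithm 1 reaches relative accuracy $\varepsilon$ and calls each loss at most $C_k\log(2\kappa/\varepsilon)$ times, where $C_k$ depends only on $k$.*

Let $X_i=(2k+1,0,2k+2)+\sum_s\mu_sw_i^s$, where the sum runs over the steps taken so far. The proof rests on the following invariant.

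**Lemma 1.** *Throughout the algorithm, the columns of $B_i$ and the vectors $X_i-Y_i-B_i\mathbf 1$ and $X_i$ lie in $\mathcal K_i$.*

*Proof.* Initially $X_i-B_i\mathbf 1=\sum_j(1,-e_j,1)\in\mathcal K_i$. Between visits, $X_i-Y_i$, $B_i$ and $\psi_i$ do not change. In particular, $Y_i\in\hat{\mathcal K}_i$.

At any such time, round $B_i^{-1}Y_i$ up to a grid point $p$. Both $B_ip-Y_i$ and $Y_i+\frac12B_i\mathbf 1-B_ip$ are nonnegative combinations of the columns. The first fact gives $B_ip\in\hat{\mathcal K}_i$, so $B_ip\in\mathcal K_i$ by (2). The second, added to the invariant, gives

$$X_i-B_ip-\tfrac12B_i\mathbf 1\in\mathcal K_i.$$

Hence $X_i\in\mathcal K_i$, and an update of $B_i$ preserves the invariant. □

*Proof of Theorem 1.* Each update multiplies $|\det B_i|$ by $H2^{-(k+1)}=2$. This way of measuring progress comes from barycentric spanners (Awerbuch and Kleinberg, 2008).

Just after an update, every column $c$ satisfies $c\in\mathcal K_i$ and $X_i-c\in\mathcal K_i$. The first and last coordinates are nonnegative on $\mathcal K_i$, and the first bounds the middle ones. Thus all entries of $B_i$ are at most $W+2k+2$ in magnitude. Each index is therefore visited $O(k\log W)$ times. Every step except possibly the last causes a visit, so the algorithm terminates.

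The model value at each $x^s$ is at most $P^*$. Average the last-coordinate inequalities in $X_i\in\mathcal K_i$ over $i$, and use the convexity of $g$ together with $g(0)=P(0)$. This gives

$$(W+2k+1)\big(P(\bar x)-P^*\big)\le2k+2+(2k+1)\Delta\le3(k+1).$$

Hence $P(\bar x)-P^*\le\varepsilon/(2\kappa)=\varepsilon\Delta$. □

**Remark 1.** After adding dummy calls, Algorithm 1 uses all indices equally often. Its advantage comes entirely from the order of the calls.

**Remark 2.** For $k=1$, cyclic sampling already achieves $O(n\log^2(2\kappa/\varepsilon))$ calls. One can use piecewise linear interpolation, in the tradition of Hochbaum and Shanthikumar (1990). With the normalization above, put $z=A_ix$ and $z^*=A_ix^*$. Let $\hat\phi_i\ge\phi_i$ interpolate $\phi_i$ at $z$ and at $z\pm2^{-j}$ for $-1\le j\le J$. Either a node lies between $(z+z^*)/2$ and $z^*$, or $|z-z^*|<2^{-J}$. Convexity and smoothness then give

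$$\hat\phi_i\big(\tfrac{z+z^*}2\big)\le\tfrac12\phi_i(z)+\tfrac12\phi_i(z^*)+4^{-J}.$$

So minimizing the interpolated objective over the unit ball halves the gap, up to $4^{-J}$.

## 3. NON-ADAPTIVE SAMPLING

In this section, we prove the main lower bound.

**Theorem 2.** *Fix $k\ge3$ and consider either of the following cases.*

*(a) Fix $1<\alpha<2k/(k+2)$. Let $n\log^7n\le\kappa\le n^\alpha$ and $\mathcal N=c\sqrt{n\kappa}/\log^6n$, where $c=c(k,\alpha)>0$ is sufficiently small.*

*(b) Fix $\delta>0$. Let $\kappa\ge n^2$ and $\mathcal N=n^{3/2-1/k-\delta}$.*

*For all large $n$, there are data with $d=O(n)$ and a distribution of losses, satisfying Assumption 1 with this $\kappa$, on which every non-adaptive method making at most $\mathcal N$ calls reaches relative accuracy $1/n$ with probability $o(1)$. The function $g$ is $\frac\lambda2\|x\|^2$ plus the indicator of a polytope.*

Under Assumption 1, Katyusha reaches expected relative accuracy $\varepsilon$ with $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ gradient calls (Allen-Zhu, 2017). It uses uniform samples and periodic full passes. Hence (a) is tight up to logarithms.

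The instance hides a chain of seeds, each of which tells the method where to read the next. This is pointer chasing (Nisan and Wigderson, 1993). Three devices turn it into a tight bound for a convex problem.

- Each seed is split into parity shares at random indices. A fixed schedule then needs nearly a full pass to collect them.
- Sets with small intersections (cf. Nisan and Wigderson, 1994), nested over several time scales, prevent a mixture of wrong chains from imitating the right one.
- Many losses share the same features, which keeps $\kappa$ small.

### 3.1. The Loss Functions

Let $\Theta=\{0,h,2h,\dots,1\}^{k-2}$, where $1/h$ is an integer, and put $\eta=h^2/2$. We call the elements of $\Theta$ *keys*. Write $\mathbf e$ for the last unit vector of $\mathbb R^k$. For a table $\tau:\Theta\to\{\pm1\}$, define

$$\chi(\theta)=(1,\theta,\|\theta\|^2),\qquad \nu_\theta=(\|\theta\|^2-\eta\tau(\theta),\,-2\theta,\,1),$$

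$$K_\tau=\{w\in\mathbb R^k:\ w_1\ge0,\ \langle\nu_\theta,w\rangle\ge0\ \text{ for all }\theta\in\Theta\},\qquad \phi_\tau=\tfrac12\operatorname{dist}^2(\cdot,K_\tau).$$

The loss $\phi_\tau$ is convex and $1$-smooth, and $\|\nu_\theta\|^2\le2k^2$. For any real $\sigma$,

$$\langle\nu_\theta,\chi(\theta')+\eta\sigma\mathbf e\rangle=\|\theta-\theta'\|^2+\eta(\sigma-\tau(\theta)).\tag{3}$$

In particular, $\chi(\theta)+\eta\tau(\theta)\mathbf e\in K_\tau$ for every key $\theta$.

**Lemma 2.** *Every call to $\phi_\tau$ can be answered by reading at most $c_0=2\cdot4^k$ entries of $\tau$, chosen sequentially.*

*Proof.* Let $\Pi$ be the projection onto $K_\tau$. We have $\nabla\phi_\tau(w)=w-\Pi w$ and $\operatorname{prox}_{s\phi_\tau}(w)=(w+s\Pi w)/(1+s)$. By these formulas and Moreau's identity, one projection $p=\Pi w$ answers any call.

We first show that $p$ has a *certificate* of size at most $2^k$, that is, a set of table entries whose values force $\Pi w=p$. By Carathéodory's theorem, $p-w$ is a nonnegative combination of at most $k$ normals that are active at $p$. It remains to certify $p\in K_\tau$.

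If $p_1=0$, the constraints do not involve $\tau$. Otherwise, put $\zeta=(p_2,\dots,p_{k-1})/p_1$. Up to a term independent of $\theta$,

$$\langle\nu_\theta,p\rangle=p_1\big(\|\theta-\zeta\|^2-\eta\tau(\theta)\big).$$

Take a grid cube nearest to $\zeta$. For any key that is not one of its corners, the squared distance to $\zeta$ exceeds that of some corner by at least $h^2=2\eta$. The constraints at the corners therefore imply all others. The certificate has size at most $k+2^{k-2}\le2^k$.

We now use the standard conversion of certificates into a decision tree (see Buhrman and de Wolf, 2002). While two tables consistent with the entries read give different projections, read the positions of a certificate of each. At least one of the two has the wrong projection. Its certificate contradicts a fixed certificate of the true table, since otherwise a single table would extend both. The contradicting entry had not been read before. Thus there are at most $2^k$ rounds. □

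### 3.2. Construction of the Instance

Fix an integer $L\ge1$; implicit constants may depend on $k$ and $L$. Let $D\ge2$ and $m\ge1$ be integers, and put $T=D^L$. Take the coarsest grid with $|\Theta|\ge8c_0T$, so that $\eta\asymp T^{-2/(k-2)}$. Set

$$\ell=\lceil2\log_2n\rceil,\qquad b=\lceil3\ell\log_2n\rceil,\qquad q=\lceil kLD\ell b^{L+2}/\eta\rceil.$$

We will choose $L,D,m$ so that

$$n\ge4b\ell T^2q^2m,\qquad \frac\kappa n\ge32k^2b\ell^2(T+1)^2\Big(2b+\frac{k^2}{m\eta^2}\Big).\tag{4}$$

Put $N=\lfloor n/(4b\ell T^2m)\rfloor\ge q^2$ and $n'=T^2Nm$. Then $n/(8b\ell)\le n'\le n/(4b\ell)$. Write $[r]=\{1,\dots,r\}$.

**Addresses.** A *site* is an element of $[\ell]\times[D^2]^L\times[N]$, and its first coordinate is its *part*. We add $\ell q$ *initial sites*, indexed by $[\ell]\times[q]$. A *location* is a site together with a copy number in $[m]$. Each part has $n'$ non-initial locations. A *cell* is a location together with a key. Each cell will store a word in $\{\pm1\}^b$.

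A *seed* is also a word in $\{\pm1\}^b$. For each tuple $\mathbf s$ of $t$ seeds, $1\le t\le L+1$, and each part $a$, we fix the following objects.

- If $t\le L$, we fix an injection $\pi_{\mathbf s,a}:[D]\to[D^2]$.
- If $t=L+1$, we fix an injection $\pi_{\mathbf s,a}:[q]\to[N]$, a permutation $\rho_{\mathbf s,a}$ of $[m]$, and a key $\theta_{\mathbf s,a}$.

**Lemma 3.** *For large $n$, these objects can be chosen with the following properties.*

*(i) For distinct tuples $\mathbf s,\mathbf s'$ of equal length, the images of $\pi_{\mathbf s,a}$ and $\pi_{\mathbf s',a}$ share at most $b$ points.*

*(ii) Fix $1\le t_0\le L+1$, a tuple of $t_0-1$ seeds, and arguments $c_{t_0},\dots,c_{L+1},u$. Draw a uniform seed $s$, and let $\mathbf s^t$ be the tuple extended to length $t$ by repeating $s$. Then the vector*

$$\Big(\big(\pi_{\mathbf s^t,a}(c_t)\big)_{t_0\le t\le L+1},\ \rho_{\mathbf s^{L+1},a}(u),\ \theta_{\mathbf s^{L+1},a}\Big)_{a\in[\ell]}$$

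*takes each value with at most twice the uniform probability.*

*Proof.* Choose all objects independently and uniformly. Two images share $b$ points with probability at most $\binom Db D^{-b}\le1/b!$. The same bound holds at the last level because $N\ge q^2$. There are only $2^{O(b)}$ pairs, so (i) holds with probability $1-o(1)$.

In (ii), different seeds $s$ give independent uniform vectors in a set of size at most $n^{2\ell}$. Since $2^b\ge n^{3\ell}$, each value is taken at least $n^\ell$ times in expectation. By Chernoff's bound, its count exceeds twice the mean with probability at most $\exp(-n^\ell/3)$. A union bound over $2^{O(b)}$ events completes the proof. □

**The chain.** Let $s_1,\dots,s_{T+1}$ be seeds. Identify the *steps* $j=1,\dots,T$ with the leaves of the complete $D$-ary tree of depth $L$, from left to right. A node carries the seed $s_j$ of its leftmost leaf $j$. Its *label* is the tuple of seeds carried by the nodes from the root down to it.

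Suppose that the path to step $j$ has digits $c_1,\dots,c_L$ and labels $\mathbf s^1,\dots,\mathbf s^{L+1}$. For $c_{L+1}\in[q]$ and $u\in[m]$, the *group* $(j,c_{L+1},u)$ consists of one cell in each part $a$. That cell has

$$\text{site }\big(a,\pi_{\mathbf s^1,a}(c_1),\dots,\pi_{\mathbf s^{L+1},a}(c_{L+1})\big),\quad\text{copy }\rho_{\mathbf s^{L+1},a}(u),\quad\text{key }\theta_{\mathbf s^{L+1},a}.$$

We add a step $0$, whose group $(0,c,u)$ consists of the initial sites $(a,c)$ with copy $u$ and key $0$.

Injectivity shows that different triples $(j,c,a)$ use different sites. Thus the groups are disjoint. Exactly $U=\ell q(T+1)$ sites are used, each with one key and all $m$ copies.

A *configuration* $\omega$ consists of the seeds and a word in each used cell, subject to one rule:

$$\text{in every group of step }j,\text{ the coordinatewise product of the words is }s_{j+1}.\tag{5}$$

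**The data.** There is a loss $i=(v,u,r,\sigma)$ for each site $v$, copy $u$, bit $r\in[b]$ and sign $\sigma=\pm1$. This gives $2b\ell(n'+qm)\le n$ losses, and the remaining ones are zero. The variable $x$ consists of a vector $\xi_v\in\mathbb R^k$ for each site and a scalar $z_i$ for each of these losses. Put

$$A_ix=\xi_v+z_i\mathbf e.$$

For a configuration $\omega$, define $x(\omega)$ as follows. If $v$ is used with key $\theta$, set $\xi_v=\chi(\theta)$, and let $z_{(v,u,r,\sigma)}$ be $\eta\sigma$ times bit $r$ of the word in cell $(v,u,\theta)$. All other entries are zero.

Let $C$ be the convex hull of all points $x(\omega)$. Let $g(x)=\|x\|^2/\kappa$ on $C$ and $g=+\infty$ elsewhere. With $R=\sqrt2$, $\gamma=1$ and $\lambda=2/\kappa$, the condition number is $\kappa$.

**The random losses.** Draw the seeds independently and uniformly. Fill all cells with uniform words, conditioned on (5). This determines the *true* configuration $\omega$. For $i=(v,u,r,\sigma)$, let $\tau_i(\theta)$ be $\sigma$ times bit $r$ of the word in $(v,u,\theta)$, and put $\phi_i=\phi_{\tau_i}$.

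All losses vanish at $x(\omega)$. By (4),

$$nP^*\le ng(x(\omega))\le\frac n\kappa U(k^2+2bm\eta^2)\le\frac G2,\qquad\text{where}\quad G=\frac{\eta^2q^2m}{16k^2bU}.\tag{6}$$

### 3.3. Complexity Analysis

We first show that an accurate solution reveals the last seed.

**Proposition 1.** *Let $x$ be a convex combination of points $x(\omega')$ that puts weight at least $1/2$ on configurations with $s'_{T+1}\ne s_{T+1}$. Then $nP(x)\ge G$.*

*Proof.* Let $I$ be the set of losses $i$ whose site is used by $\omega$, with key $\theta_i$, and for which $\tau_i(\theta_i)=1$. Exactly one of the two signs qualifies, so $|I|=bmU$. Let $\nu_i$ be the normal of $K_{\tau_i}$ for the key $\theta_i$, and put

$$\Lambda(x)=\sum_{i\in I}\langle\nu_i,A_ix\rangle.$$

We bound $\Lambda(x(\omega'))$ for an arbitrary configuration $\omega'$.

A *collision* is a site used by both configurations with different keys. By (3), a collision contributes at most $kbm$. Every term at any other site is nonpositive.

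A node *agrees* if it has the same label in both configurations. Step $0$ always agrees. A *branching* is an agreeing step $j$ with $s'_{j+1}\ne s_{j+1}$. Let $B$ be the number of branchings.

At a branching, both configurations have the same $qm$ groups. By (5), their words differ in some bit in each group. By (3), that bit contributes $-2\eta$. Hence each branching contributes at most $-2\eta qm$.

We now count collisions. Suppose that a collision comes from step $j$ of $\omega$ and step $j'$ of $\omega'$. Follow their paths from the root. At an agreeing node both configurations use the same injection, so the paths take the same child. They cannot end at an agreeing leaf, because their keys differ. Hence they pass through a common *topmost* disagreeing node.

At and below this node, all labels of $\omega$ differ from all labels of $\omega'$. By Lemma 3(i), each common prefix of a site address then has at most $b$ common extensions. So the node accounts for at most $\ell b^{L+1}$ collisions.

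We claim that there are at most $LDB$ topmost disagreeing nodes. If the root disagrees, it is the only one, and step $0$ is a branching. Otherwise, consider the parent of such a node. The parent agrees, and so does its leftmost leaf. Hence it has consecutive leaves $j,j+1$ of which only $j$ agrees. Every entry of the label of $j+1$ is either $s_{j+1}$ or inherited from the label of $j$. Thus $j$ is a branching. It has $L$ ancestors with $D$ children each, which proves the claim.

The choice of $q$ now gives

$$\Lambda(x(\omega'))\le B\big(-2\eta qm+kLD\ell b^{L+2}m\big)\le-B\eta qm.$$

If $s'_{T+1}\ne s_{T+1}$, the first difference between the seeds gives a branching. Therefore $\Lambda(x)\le-\eta qm/2$.

On the other hand, $\langle\nu_i,w\rangle\ge-\|\nu_i\|\operatorname{dist}(w,K_{\tau_i})$ for every $w$. By the Cauchy–Schwarz inequality,

$$\frac{\eta^2q^2m^2}4\le2k^2|I|\cdot2\sum_i\phi_i(A_ix).$$

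Thus $\sum_i\phi_i(A_ix)\ge G$, and $g\ge0$ finishes the proof. □

Next, we show that a fixed schedule cannot find the last seed in time.

**Proposition 2.** *A non-adaptive method making at most $T\lfloor n'/8\rfloor$ calls guesses $s_{T+1}$ with probability $o(1)$.*

*Proof.* Fix the method's randomness, and hence its index sequence. Divide the sequence into $T$ windows of at most $\lfloor n'/8\rfloor$ calls. By Lemma 2, we may replace each call by reading at most $c_0$ whole cells at its location.

The words can be generated as they are read. A new cell receives the next word from an independent uniform tape, unless it is the last unread cell of a group. In that case it receives the word required by (5). Since the groups are disjoint, this gives the correct distribution.

Consider a modified process that enforces (5) for a group of step $j$ only if the group is completed after window $j$. For step $0$ it is always enforced. In this process, the history through window $j$ depends only on the tape and on $s_1,\dots,s_j$. The final guess is therefore correct with probability at most $2^{-b}$.

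The two processes coincide unless, in the modified process, some group of a step $j\ge1$ is completed by the end of window $j$. We bound this probability for a fixed group index $(j,c,u)$.

Call a location *busy* if it is scheduled in window $j$, or more than $T$ times overall. This is a fixed set of at most $n'/4$ locations. At any other location, at most $c_0T\le|\Theta|/8$ keys are read by the end of window $j$. All of them are read before that window, so they are determined by the tape and $s_1,\dots,s_{j-1}$.

Condition on the tape and these seeds. By Lemma 3(ii), at the cost of a factor $2$, we may replace the group's keys and its address coordinates that depend on $s_j$ by independent uniform ones. Averaging over the keys bounds the probability by

$$2\,\mathbb E\prod_{a=1}^{\ell}\Big(\mathbf 1\{\text{the location in part }a\text{ is busy}\}+\frac18\Big).$$

This expression no longer involves the history. The remaining address coordinates depend on at most $L$ earlier seeds. Apply Lemma 3(ii) to these seeds from the latest to the earliest, taking marginals as needed. Each application costs a factor $2$. In the end the $\ell$ locations are independent and uniform in their parts, so the probability is at most

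$$2^{L+1}(1/4+1/8)^\ell\le2^{L+1}n^{-2}.$$

There are $Tqm\le n$ such groups, and a union bound completes the proof. □

*Proof of Theorem 2.* Assume first that (4) holds. Let $x^0=x(\omega^0)$ for a fixed configuration $\omega^0$, and put $\Delta=G/4$. We have $nP(x^0)\le k^2bmU+G/2$. Also, since $q\ge b\ell/\eta$,

$$\frac{bmU}G=\frac{16k^2b^2\ell^2(T+1)^2}{\eta^2}=O(T^2q^2)=o(n).$$

Thus $\Delta$ is a valid bound on the initial gap for large $n$.

By (6), an output of relative accuracy $1/n$ lies in $C$ and satisfies $nP(x)\le3G/4$. Fix in advance a convex decomposition of each point of $C$. By Proposition 1, the decomposition of the output puts more than half of its weight on the true last seed, and so identifies it. By Proposition 2, this has probability $o(1)$ within $T\lfloor n'/8\rfloor=\Omega(nT/\log^3n)$ calls.

It remains to satisfy (4). For (a), take $m=\lceil\eta^{-2}\rceil$. Let $D$ be the largest integer with $D^L\le c'\sqrt{\kappa/n}/\log^3n$, where $c'>0$ is small. The second condition in (4) holds, and $T\asymp\sqrt{\kappa/n}/\log^3n$. Moreover,

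$$4b\ell T^2q^2m\le T^{\frac{2(k+2)}{k-2}+\frac2L}\log^{O(1)}n.$$

Since $T\le n^{(\alpha-1)/2}$ and $\alpha-1<(k-2)/(k+2)$, the first condition holds for a sufficiently large constant $L$. The resulting bound is $\Omega(\sqrt{n\kappa}/\log^6n)$.

For (b), we may assume that $\delta$ is small. Take $m=1$ and $T\asymp n^{1/2-1/k-\delta/2}$. Then $T^2/\eta^2=O(n^{1-\delta})$, and both conditions hold for large $L$. The resulting bound exceeds $n^{3/2-1/k-\delta}$. □

## 4. RIDGE REGULARIZATION

The polytope in Section 3 is complicated and is not decomposable. In this section, we show that a polynomial gap remains without it.

**Theorem 3.** *Fix $k\ge3$. For all large $n$, there are data with $d\le n$, $g(x)=\frac\lambda2\|x\|^2$ and $\kappa=3n^{11}$, and a distribution of losses satisfying Assumption 1, on which every non-adaptive method making at most $n^{1+1/61}$ calls reaches relative accuracy $n^{-8}$ with probability $o(1)$.*

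It suffices to treat $k=3$, since extra outputs can be ignored. We replace parities by majorities, which can be checked with few linear inequalities.

### 4.1. Construction of the Instance

Let $T=\lfloor n^{1/60}\rfloor$ and $M=T^3$, and let $m\in\{T^7,T^7+1\}$ be odd. Choose an odd prime $q\in[q_0/2,q_0]$, where $q_0=\sqrt{n/(4m\log_2n)}$. Put $Q=qm$ and $b=\lfloor\log_2(Mq)\rfloor$.

Take $|\Theta|=M$, so that $\eta\asymp M^{-2}$. Identify the keys with $M$ slopes in the plane $\mathbb F_q^2$. Let $V$ be a set of $2^b$ lines with these slopes, named by the words in $\{\pm1\}^b$. Write $\theta_v$ for the key of a line $v$.

Draw independent uniform signs $E(p,\theta,r,u)$ for all points $p$, keys $\theta$, bits $r\in[b]$ and copies $u\in[m]$. Put

$$S_{v,r}=\sum_{p\in v}\sum_{u=1}^mE(p,\theta_v,r,u).$$

These sums use disjoint sets of entries, and they are nonzero because $Q$ is odd. Fix a line $v_0$ and define $v_{j+1}=(\operatorname{sign}S_{v_j,r})_{r\in[b]}$ for $0\le j\le T$.

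The variables are flows $f_{j,v,v'}$, for $0\le j\le T$ and $v,v'\in V$, and a scalar $z_i$ for each $i=(p,r,u,\sigma)$ with $\sigma=\pm1$. Define

$$F_{v,r,\sigma}=\sum_j\sum_{v':\,v'_r=\sigma}f_{j,v,v'},\qquad A_ix=\sum_{v\ni p}F_{v,r,\sigma}\chi(\theta_v)+\eta z_i\mathbf e.$$

Let $\phi_i=\phi_{\tau_i}$ with $\tau_i(\theta)=-\sigma E(p,\theta,r,u)$. We also impose

$$f\ge0,\qquad\sum_{v'}f_{0,v,v'}=\mathbf 1\{v=v_0\},\qquad\sum_{v'}f_{j,v,v'}=\sum_{v'}f_{j-1,v',v}\quad(j\ge1),\tag{7}$$

$$\sum_{p\in v}\sum_uz_{(p,r,u,\sigma)}\le m(T+1)\qquad\text{for all }v,r,\sigma.\tag{8}$$

Each of these constraints becomes a loss, equal to half its squared violation. There are $2bmq^2\le n/2$ random losses and $O(TM^2q^2)=o(n)$ constraint losses. The remaining losses are zero.

We have $d\le n$, and all matrix entries are at most $1$ in magnitude. Thus we may take $R^2=3n$ and $\gamma=1$. Set $\lambda=n^{-10}$, $x^0=0$ and $\Delta=1$.

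### 4.2. Complexity Analysis

**Proposition 3.** *With probability $1-o(1)$, every point of relative accuracy $n^{-8}$ has $v_{T+1}$ as the unique line of largest inflow in the last layer.*

*Proof.* Send a unit flow along $v_0,\dots,v_{T+1}$, and put $z_i=\sum_{v\ni p}F_{v,r,\sigma}\tau_i(\theta_v)$. Then $A_ix\in K_{\tau_i}$ by (3). In (8), the line $v$ itself contributes $-\sigma S_{v,r}F_{v,r,\sigma}\le0$. The other lines contribute at most $m(T+1)$, because each meets $v$ at most once. All losses therefore vanish. This point has squared norm at most $n^2$, so $P^*\le n^{-8}$.

Now let $x$ have relative accuracy $n^{-8}$. Each loss is at most $2n^{-7}$. Thus (7), (8) and the inequalities defining $K_{\tau_i}$ all hold up to $n^{-3}$. Each layer has total flow $1+O(n^{-2})$, and the negative flows have total magnitude $O(n^{-2})$. In particular, $\sum_v|F_{v,r,\sigma}|\le T+2$.

Fix $v,r$ and let $\sigma=-\operatorname{sign}S_{v,r}$. Sum the inequalities for the key $\theta_v$ over all $i=(p,r,u,\sigma)$ with $p\in v$. Using (8), we obtain

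$$\eta|S_{v,r}|F_{v,r,\sigma}\le(1+\eta)m(T+2)+\eta m(T+1)+O(n^{-2})\le3mT.\tag{9}$$

Reveal the lines of the chain one at a time. Each new line has independent entries, and a sum of $Q$ signs takes each value with probability $O(Q^{-1/2})$. Hence, with probability $1-o(1)$,

$$|S_{v_j,r}|\ge\frac{\sqrt Q}{T\log^2n}\qquad\text{for all }j\le T,\ r\in[b].$$

Flow that leaves $v_j$ for a line other than $v_{j+1}$ has a wrong sign in some bit. By (9), the total flow leaving the chain is at most

$$O\big(T^3M^2\sqrt{m/q}\,\log^3n\big)+o(1)=T^{-3/4}\log^{O(1)}n+o(1)=o(1).$$

So $v_{T+1}$ receives flow $1-o(1)$, and every other line receives at most $o(1)$. □

*Proof of Theorem 3.* Let $\beta=\log^{-4}n$ and $J=\lfloor\beta mq^2/(4c_0)\rfloor$. Then $TJ\ge n^{1+1/61}$ for large $n$. Fix the method's randomness and divide its schedule into $T$ windows of at most $J$ calls. By Lemma 2, each call to a random loss reads at most $c_0$ entries of $E$ at one point. Before window $j$, we also reveal all entries of $v_{j-1}$ for free. By Proposition 3, it suffices to show that the method cannot guess $v_{T+1}$.

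Call a line *fresh* if at most $\beta Q$ of its entries have been revealed and each of its $b$ partial sums is at most $\sqrt Q/\log n$ in magnitude. The entries of each sum, in the order in which they are revealed, are independent signs. By the maximal form of Hoeffding's inequality and a union bound, with probability $1-o(1)$ the first condition implies the second, for all lines and at all times.

Given the history, the $b$ successor bits of a fresh line are independent. Each takes either value with probability at most $1/2+O(1/\log n)$. So any given successor has conditional probability $O(2^{-b})$.

Just before the entries of $v_{j-1}$ are revealed, let $\mathcal C_j$ consist of

- the lines $v_0,\dots,v_{j-1}$;
- the lines on which calls have already read more than $\beta Q/2$ entries;
- the lines on which the schedule of window $j$ allows more than $\beta Q/2$ entries to be read.

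There are at most $2c_0TJ/(\beta Q)\le Tq$ lines of the second kind.

For the third kind, let $N_p$ count the calls scheduled at $p$ in window $j$, and put $a_p=\min\{1,c_0N_p/(bm)\}$. Then $\Sigma=\sum_pa_p\le\beta q^2/(4b)$. A line of the third kind satisfies $\sum_{p\in v}a_p>\beta q/(2b)$. Every point lies on $q+1$ lines of the plane, and every pair of points lies on one. Hence

$$\sum_{\text{all lines }v}\Big(\sum_{p\in v}a_p-\frac\Sigma q\Big)^2\le q\sum_pa_p^2\le q\Sigma.$$

There are therefore at most $4bq/\beta$ lines of the third kind, and $|\mathcal C_j|=O(Tq)$.

If $v_{j-1}$ is fresh at that moment, then $v_j\in\mathcal C_j$ has conditional probability $O(Tq2^{-b})=O(T/M)$. If $v_j\notin\mathcal C_j$, at most $\beta Q$ of its entries are known after window $j$. The line $v_0$ is initially fresh. So $v_T$ is fresh at the end with probability $1-O(T^2/M)-o(1)=1-o(1)$. In that case, any guess of $v_{T+1}$ succeeds with conditional probability $O(2^{-b})$. □

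## 5. Conclusion

We have shown that adaptive sampling can save a polynomial number of oracle calls for linear predictors with at least three outputs. For general strongly convex regularizers and condition numbers in the range of Theorem 2(a), the rate $\sqrt{n\kappa}$ is optimal up to logarithms among all methods with non-adaptive sampling. An adaptive order of the calls reduces it to nearly $n$.

Several questions are not settled here. We have not treated $k=2$, and we have no matching bounds for fixed $k$ beyond the range of Theorem 2(a). The exponent for ridge regularization is not optimized. Finally, Algorithm 1 solves a convex model in every step, so our results do not show that a rule as cheap as that of Liu et al. (2021) achieves the same gain.
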